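# The Smallest Stabilizing Dead Zone for Neural Modeling of Crude Oil Blending

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Li and Yu model a crude oil blender with a one-hidden-layer tanh network and stabilize its training by a dead zone. We ask how narrow this dead zone can be. Let the plant be continuous on a compact convex set of inputs spanning $\mathbb R^n$, with output amplitude $Y>0$, and let the normalized gain be $\eta\in(0,1]$. For $n\ge5$ inputs and $m\ge4$ hidden nodes, the weights are bounded for all initial weights and all input sequences if and only if the width is at least $2(m+1)Y/(2(m+1)-\eta m)$. This holds for their law with nonzero feedback weights and for normalized backpropagation, even when the network can represent the plant exactly. We also show that, for initial weights at a small distance $r$ from generic exact weights, a width of order $r^2$ is necessary and sufficient for local stability.

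***Keywords*—** Neural networks, dead zone, stability, parameter drift, crude oil.

## I. Introduction

A blending model is trained on plant records whose order the designer does not choose. Its learning law should therefore keep the weights bounded for every input sequence. The classical safeguard is a dead zone, which suspends learning when the error is small [2], [3]. For a model that is linear in its parameters, a width comparable to the noise and the approximation error is enough. With an exact model and no noise, no dead zone is needed. The classical examples of drift and bursting accordingly use disturbances [4], [5].

Dead zones have been carried over to multilayer networks. Chen and Khalil [6] proved convergence from initial weights near the ideal ones. Li and Yu [1] proved boundedness for a law that sends the error back through a fixed vector, a device now known as feedback alignment [7]. Related results for backpropagation appear in [8]. These are sufficient conditions. In [1] the width is defined through the largest value of an uncertainty that contains a Taylor remainder, and in the application it is set to $\sqrt{0.2}$. On the negative side, Shumailov et al. [9] showed experimentally that reordering correct data can disrupt training. We know of no earlier necessary condition on the width for a multilayer network.

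In this paper we find the smallest stabilizing width exactly, for tanh networks with at least five inputs and four hidden nodes. It depends on the plant only through the output amplitude, and it always exceeds that amplitude. Thus a dead zone that guarantees bounded weights also accepts the zero model at every input. Below the threshold we construct divergent runs with exact measurements and bounded modeling error. These runs start from large weights, and their inputs are chosen with knowledge of the current weights. A second theorem treats initial weights near the exact ones.

## II. Crude Oil Blending and the Learning Law

The input $X\in\mathbb R^n$ collects the flow rates, or volume fractions, and the API gravities of the feed-stocks. The output $y=\Phi(X)$ is either the gravity of the blend or its deviation from the ideal mixing rule. There is no measurement noise.

We assume that $X$ lies in a compact convex set $\mathcal X$ that spans $\mathbb R^n$. So $\mathcal X$ either has interior points or has relative interior in an affine hyperplane that misses the origin. The second case covers fractions that sum to one, and also a constant input used as a bias. We assume that $\Phi$ is continuous and that

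$$Y=\max_{\mathcal X}|\Phi|>0 .$$

The model is

$$\hat y=\sum_{j=1}^m v_j\phi(w_j\cdot X),\qquad \phi=\tanh ,\tag{1}$$

with weights $V=(v_j)$, $W=(w_j)$ and $\theta=(W,V)$. At time $k$ put $e=\hat y-y$, $\phi_j=\phi(w_j\cdot X)$, $\phi_j'=1-\phi_j^2$ and $\|\phi\|^2=\sum_j\phi_j^2$. The weights change by

$$\Delta w_j=-\eta_k\,e\,b_j\phi_j'X,\qquad \Delta v_j=-\eta_k\,e\,\phi_j .\tag{2}$$

Here $\eta_k=0$ if $|e|<D$, and otherwise

$$\eta_k=\frac{\eta}{1+\|\phi\|^2+\|X\|^2\sum_j b_j^2\phi_j'^2},\qquad 0<\eta\le1 .\tag{3}$$

We call $D\ge0$ the width of the dead zone, and we consider two choices of $b$.

- *Fixed feedback* (FF): $b$ is a constant vector with nonzero entries. This is the law of [1], where $b$ is written $V^0$.
- *Backpropagation* (BP): $b$ is the current output vector $V$.

In both cases

$$\Delta\|V\|^2=-2\eta_k\,e\,(e+y)+\eta_k^2e^2\|\phi\|^2 .\tag{4}$$

## III. The Critical Dead Zone of Discrete-Time Neural Networks

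Define

$$\gamma=\frac{\eta m}{m+1},\qquad D_*=\frac{2Y}{2-\gamma}.\tag{5}$$

The value $D_*$ has a simple meaning. Suppose that two nearly equal recipes, both with output $Y$, saturate all hidden nodes with opposite signs. If they are presented alternately, $V$ settles into a cycle of period two whose error has modulus $D_*$. Below this width the cycle triggers updates. The work lies in making these updates accumulate forever while the hidden layer is also moving.

**Theorem 1:** Let $m\ge4$ and $n\ge5$, and use FF or BP. The weights are bounded for all initial weights and all input sequences in $\mathcal X$ if and only if $D\ge D_*$. More precisely:

(a) If $D\ge D_*$, then $\|V_k\|$ is nonincreasing and $W_k$ converges. This part holds for all $m$ and $n$.

(b) If $D<D_*$, there is a nonempty open set of initial weights from each of which some input sequence gives $\|V_k\|\to\infty$ with $e(k)$ bounded. The inputs can be confined to any prescribed neighborhood of a point where $|\Phi|=Y$.

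(c) For FF and any $E>0$ with $D\le E<D_*$, the runs in (b) can be chosen so that $|e(k)|=E$ for all $k$, while $\|V_k\|$ and every $\|w_j(k)\|$ grow at least like $\sqrt k$. Every run of FF satisfies $\|\theta_k\|=O(\sqrt k)$.

**Proof:**

*Step 1. Sufficiency.* Let $D\ge D_*$. At an update, $2|ey|\le(2-\gamma)e^2$. Also

$$\gamma-\eta_k\|\phi\|^2\ge\eta\Big(\frac m{m+1}-\frac{\|\phi\|^2}{1+\|\phi\|^2}\Big)\ge\frac{\eta}{(m+1)^2}\sum_j\phi_j' .$$

Hence (4) gives

$$\Delta\|V\|^2\le-\frac{\eta}{(m+1)^2}\,\eta_ke^2\sum_j\phi_j' .$$

So $\|V_k\|$ is nonincreasing, and $\eta_ke^2\sum_j\phi_j'$ is summable in $k$. In particular $b$ is bounded for both laws. Since

$$\|\Delta w_j\|\le D^{-1}|b_j|\,\|X\|\,\eta_ke^2\phi_j',$$

the sequence $W_k$ converges. This proves (a).

*Step 2. A tracking rule.* We use the argument behind Blackwell's approachability theorem [10]. Let a point be at distance $d>0$ from a closed convex target, and let $N$ be the unit vector toward its nearest point. Suppose that a step $\Delta$ satisfies

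$$\|\Delta\|\le C,\qquad N\cdot\Delta\ge2c>0 .\tag{6}$$

The new squared distance is at most $d^2-4cd+C^2$. If $d\ge C^2/(2c)$, the distance therefore drops by at least $c$.

Consequently, suppose that such a step is taken each time (any step of norm at most $C$ when $d=0$), and that the target is translated by at most $c$ per step. Then a distance that starts below

$$\Lambda=C^2/(2c)+C+c$$

never exceeds $\Lambda$.

*Step 3. Probes.* From now on fix $E>0$ with $D\le E<D_*$. Changing the signs of $\Phi$, $V$ and $b$ together preserves the law, so we may assume that $\Phi=+Y$ at the given point. Arbitrarily near that point there is a set $\mathcal N\subset\mathcal X$, open in an affine hyperplane $\mathcal A\not\ni0$, on which

$$2\Phi>(2-\gamma)E .\tag{7}$$

Choose affine coordinates $\chi_1,\dots,\chi_{n-1}$ on $\mathcal A$ so that $\mathcal N$ contains the cube $[-1,1]^{n-1}$. Every affine function on $\mathcal A$ is the restriction of a linear form. Let $\ell_j\in\mathbb R^n$ be the unit vector for which $\ell_j\cdot X$ is, on $\mathcal A$, a positive multiple of

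$$\chi_j\quad(j\le4),\qquad \chi_1+\chi_2+\chi_3+\chi_4-\tfrac{j}{m+1}\quad(5\le j\le m).$$

Let $U\in\mathbb R^m$ be the unit vector in the direction of $(4/m,1,1,1,1/m,\dots,1/m)$, and put

$$\sigma=(1,1,-1,-1,1,\dots,1).$$

Then $U\cdot\sigma=0$. We write $V^\perp$ for the component of $V$ orthogonal to $U$, and $w_j^\perp$ for the component of $w_j$ orthogonal to $\ell_j$.

A *station* is a point $X$ of the cube at which exactly one of $\chi_1,\dots,\chi_4$ is nonzero. The set $J=\{j:\ell_j\cdot X=0\}$ contains three of the indices $1,\dots,4$ and at most one other index. The corresponding affine functions have independent differentials.

A *probe* is a station $X$ together with a vector $t\in\mathbb R^m$ such that

$$U\cdot t=0,\qquad |t_j|<1\ \ (j\in J),\qquad t_j=\operatorname{sign}(\ell_j\cdot X)\ \ (j\notin J).$$

At every station $\sum_{j\notin J}U_j<\sum_{j\in J}U_j$. Hence the admissible vectors $(t_j)_{j\in J}$ form a nonempty open piece of a hyperplane. Put $g_j=1-t_j^2$. Put $z_j=\operatorname{artanh}t_j$ for $j\in J$, and $z_j=0$ otherwise.

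*Claim A.* As the probe varies, the vectors $\big(t,(g_jX)_j,(g_jz_j)_j\big)$ span $U^\perp\times\prod_j\ell_j^\perp\times\mathbb R^m$.

Suppose that an element $(a,(c_j),(\kappa_j))$ of this space is orthogonal to all of them. Fix a station and put

$$f_j(t_j)=a_jt_j+(1-t_j^2)(c_j\cdot X+\kappa_j\operatorname{artanh}t_j).$$

The sum $\sum_{j\in J}f_j(t_j)$ is constant on the admissible piece of hyperplane. So the numbers $f_j'(t_j)/U_j$, $j\in J$, are equal there. Since $|J|\ge3$, any two of the $t_j$ vary independently. Each $f_j$ is therefore affine on an interval and, being analytic, on $(-1,1)$.

The function $f_j(t_j)-a_jt_j$ tends to zero at both ends of $(-1,1)$, so it vanishes identically. We obtain $c_j\cdot X=0$ and $\kappa_j=0$ for $j\in J$, and $a_j/U_j$ is constant on $J$.

The sets $J$ overlap and cover all indices. Thus $a$ is a multiple of $U$, so $a=0$. Finally, the stations with $j\in J$ affinely span $\mathcal A\cap\ell_j^\perp$, which linearly spans $\ell_j^\perp$. Hence $c_j=0$, and the claim follows.

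*Claim B.* Fix a probe $(X,t)$ and a number $e$. Let $\theta$ run through a sequence with

$$\|V\|\to\infty,\quad \|w_j\|\to\infty,\quad V/\|V\|\to U,\quad w_j/\|w_j\|\to\ell_j .\tag{8}$$

Then eventually there are inputs $\tilde X\in\mathcal N$ with modeling error exactly $e$, such that $\tilde X\to X$ and $w_j\cdot\tilde X\to z_j$ for $j\in J$. For $j\notin J$, the ratio $w_j\cdot\tilde X/\|w_j\|$ tends to $\ell_j\cdot X\ne0$.

Indeed, let $\hat z$ range over a bounded neighborhood of $(z_j)_{j\in J}$. By the independence of the differentials, the equations $w_j\cdot X(\hat z)=\hat z_j$, $j\in J$, have solutions $X(\hat z)\in\mathcal A$ that are affine in $\hat z$ and tend uniformly to $X$. At these inputs the error divided by $\|V\|$ tends uniformly to

$$\sum_{j\in J}U_j\phi(\hat z_j)+\sum_{j\notin J}U_jt_j .$$

This function vanishes at $\hat z=z$ and is strictly increasing in each variable. The intermediate value theorem gives the claim.

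*Step 4. Divergence of FF.* We use the coordinates

$$\tau=(V^\perp,w_1^\perp,\dots,w_m^\perp),\qquad \rho_0=\tfrac12\|V\|^2,\qquad \rho_j=\tfrac12\|w_j\|^2 .$$

Take a probe and $e=\pm E$, and put

$$\bar\eta=\frac{\eta}{1+\|t\|^2+\|X\|^2\sum_jb_j^2g_j^2}.$$

Under (8), the inputs of Claim B produce increments that converge to

$$\begin{aligned}
\Delta V^\perp&=-\bar\eta e\,t, &\quad \Delta\rho_0&=-\bar\eta e\,(e+\Phi(X))+\tfrac12\bar\eta^2e^2\|t\|^2,\\
\Delta w_j^\perp&=-\bar\eta e\,b_jg_jX, &\quad \Delta\rho_j&=-\bar\eta e\,b_jg_jz_j+\tfrac12\bar\eta^2e^2b_j^2g_j^2\|X\|^2 .
\end{aligned}\tag{9}$$

For the saturated nodes we used that $\phi'(z)$ and $z\phi'(z)$ tend to zero as $|z|\to\infty$. The limits (9) do not depend on the weights.

Let $N=(\nu,\kappa_0,\dots,\kappa_m)$ be a unit vector in the $(\tau,\rho)$ space with all $\kappa_j\ge0$. We show that some vector (9) has positive inner product with $N$.

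If $\kappa_0=0$, the terms in $e^2$ contribute a nonnegative amount. The term linear in $e$ is nonzero for some probe, by Claim A and $b_j\ne0$. We choose the sign of $e$ that makes it positive.

If $\kappa_0>0$, take $e=-E$. Use the two stations $X_\pm$ with $\chi=\pm(1,0,\dots,0)$, and

$$t=\pm\Big(1,\ \lambda,\ -\tfrac{1+\lambda}2,\ -\tfrac{1+\lambda}2,\ 1,\dots,1\Big),\qquad \lambda\uparrow1 .$$

These are probes. In the limit $t\to\pm\sigma$, $g_j\to0$, $g_jz_j\to0$ and $\bar\eta\to\eta/(m+1)$. The contributions of $\Delta V^\perp$ cancel, and the sum of the two inner products tends to

$$\frac{\kappa_0\eta E}{m+1}\big[\Phi(X_+)+\Phi(X_-)-(2-\gamma)E\big].$$

This is positive by (7).

By compactness there are finitely many vectors (9), and a constant $c>0$, such that every such $N$ has inner product at least $3c$ with one of them. Let $C$ exceed all their norms by one, and let $\Lambda$ be as in Step 2. The convergence in (9) gives an $R>E$ with the following property. Whenever

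$$\|\tau\|\le\Lambda,\qquad V\cdot U\ge R,\qquad w_j\cdot\ell_j\ge R\ \text{ for all }j,\tag{10}$$

each of these vectors is realized, up to $\min(c,1)$, by an input with $|e|=E$. So (6) is available throughout the region (10).

Take as target at time $k$ the convex set

$$\big\{\tau=0,\ \ \rho_j\ge\bar\rho+ck/\sqrt{m+1}\ \text{ for }0\le j\le m\big\}.$$

The direction toward this set has nonnegative $\rho$ components, and the set moves by $c$ per step. Start at distance less than $\Lambda$ from it, with $V\cdot U$ and all $w_j\cdot\ell_j$ positive. These initial weights form a nonempty open set.

If $\bar\rho$ is large, distance at most $\Lambda$ from the target implies $|V\cdot U|\ge R$ and $|w_j\cdot\ell_j|\ge R$. The signs cannot change, because by (3) a step has length at most $E/2$. By induction, (10) and Step 2 apply forever, and

$$\rho_j(k)\ge\bar\rho-\Lambda+ck/\sqrt{m+1}.$$

This proves (b) and the lower bounds in (c) for FF.

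*Step 5. Divergence of BP.* Here the feedback grows with $V$, so probes produce only small steps. We alternate a two-step cycle that increases $\|V\|$ with many small steps that restore the other coordinates.

Let $X_+$ and $X_-$ now be the points with

$$(\chi_1,\dots,\chi_4)=(1,\tfrac12,0,-\tfrac12)\quad\text{and}\quad(-1,0,\tfrac12,\tfrac12),$$

the other coordinates being zero. At $X_+$ we have $\ell_3\cdot X_+=0$, and the other forms have the signs of $\sigma$. At $X_-$ we have $\ell_2\cdot X_-=0$, and the other forms have the signs of $-\sigma$. For $\delta>0$ put

$$y_\pm=\Phi(X_\pm),\qquad \mu_\pm=\frac{\eta}{1+m+4\delta^2\|X_\pm\|^2}.$$

Define $s$ and $p$ by the linear equations

$$s/\mu_+=y_+-p-\delta,\qquad s/\mu_-=y_-+p+ms-\delta .\tag{11}$$

As $\delta\to0$, both $s/\mu_\pm$ tend to $(y_++y_-)/(2-\gamma)$, which exceeds $E$ by (7). Fix $\delta$ so small that $s/\mu_\pm>E$.

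For $R>0$ define

$$\psi_R(\theta)=\big(V^\perp-p\sigma/m,\ (w_j^\perp/R)_j,\ (\|w_j\|-R)_j\big).$$

Call $\theta$ *ready* if $V\cdot U$ and all $w_j\cdot\ell_j$ are positive, and $\|\psi_R(\theta)\|<1/R$ for $R=\|V\|$. The ready weights with large $R$ form a nonempty open set. All estimates below are uniform over ready weights as $R\to\infty$.

*The cycle.* Choose an input tending to $X_+$ at which $\phi_3=-1+\delta/v_3$. This is possible because it requires only $|w_3\cdot X|=O(\log R)$, whereas $\|w_3\|\sim R$. The other nodes are saturated up to $e^{-c'R}$ for some $c'>0$. Since $V\cdot\sigma\to p$, we get

$$\hat y\to p+\delta,\qquad v_3\phi_3'\to2\delta .$$

By (11), $e\to-s/\mu_+$. An update takes place, with $\eta_k\to\mu_+$ and $\Delta V\to s\sigma$.

Next choose an input tending to $X_-$ at which $\phi_2=-1+\delta/v_2$. In the same way,

$$\hat y\to-p-ms+\delta,\qquad e\to-s/\mu_-,\qquad \Delta V\to-s\sigma .$$

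By (4), the two steps together increase $\|V\|^2$ by

$$2s(p+\delta)+ms^2+2s(-p-ms+\delta)+ms^2+o(1)=4\delta s+o(1).$$

They change $V^\perp$ by $o(1)$, each $w_j$ by $O(1)$, and each $\|w_j\|$ by $O(R^{-1}\log R)$. If $R_1$ is the new value of $\|V\|$, it follows that $\psi_{R_1}=o(1)$.

*The return.* Keep $R_1$ fixed. Consider weights with the same positive signs, with $\psi_{R_1}\to0$ and with $|\,\|V\|^2-R_1^2|\le1$. They satisfy (8). For a probe with $e=\pm E$, Claim B and (3) give

$$R_1^2\eta_k\to\eta':=\frac{\eta}{\|X\|^2\sum_jU_j^2g_j^2}.$$

Therefore

$$R_1^2\,\Delta\psi_{R_1}\to-\eta'e\,\big(t,(U_jg_jX)_j,(U_jg_jz_j)_j\big),\qquad \Delta\|V\|^2=O(R_1^{-2}).$$

By Claim A these limits span the whole $\psi$ space, and both signs of $e$ are allowed. As in Step 4, finitely many probes suffice. Thus, for large $R_1$ and $\psi_{R_1}$ in a fixed small ball, (6) is available in every direction, with both constants of order $R_1^{-2}$.

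Apply Step 2 with target $\psi_{R_1}=0$. After $o(R_1^2)$ steps we reach $\|\psi_{R_1}\|=O(R_1^{-2})$. These steps change $\|V\|^2$ by $o(1)$ in total, so the condition on $\|V\|^2$ holds throughout. The steps are small, so the signs persist. The final norm is $R'=R_1+o(1/R_1)$, and hence $\psi_{R'}=o(1/R')$.

For large $R$ the weights are thus ready again, with $R'^2\ge R^2+2\delta s$. Repeating the procedure gives $\|V_k\|\to\infty$. Each error is either $\pm E$ or close to one of the numbers $-s/\mu_\pm$. This proves (b) for BP.

*Step 6. The largest growth rate.* Since $\eta_k\|\phi\|^2\le1$, equation (4) gives

$$\Delta\|V\|^2\le-\tfrac12\eta_ke^2+2Y^2 .$$

So $\|V_k\|^2$ and $\sum_{i<k}\eta_ie(i)^2$ are $O(k)$. Using $|z\phi'(z)|\le1$, we also have

$$\Delta\|w_j\|^2\le2\eta_k|eb_j|+\eta_ke^2\le b_j^2+2\eta_ke^2 .$$

For FF this gives $\|w_j(k)\|^2=O(k)$, which completes (c). ∎

*Remark 1:* The threshold always satisfies $Y<D_*<2Y$. With any stabilizing width, a network started at $V=0$ is never updated. Neither a smaller gain nor a different choice of nonzero feedback weights avoids this.

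*Remark 2:* Theorem 1 is consistent with the sufficient condition of [1]. It shows that any width for which that condition holds on all runs is at least $D_*$. Such a width cannot shrink with the approximation error, since $D_*$ is the same when $\Phi$ has the form (1). Part (c) also shows that an error of constant modulus gives no information about boundedness of the weights.

*Remark 3:* If $E>D$, every finite part of our runs depends continuously on the inputs. For independent inputs from a distribution with support $\mathcal X$, the weights started as in (b) therefore exceed any given bound with positive probability. We do not claim almost sure divergence.

A narrow dead zone can still protect weights that are already accurate. The next theorem gives the order of the width required. Its first part is the usual local argument, as in [1], [6]. The second part shows that this argument cannot be improved beyond a constant.

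**Theorem 2:** Let $m\ge2$ and $n\ge3$, and let $\mathcal X$ have interior points. Let $\Phi$ be the network (1) with weights $\theta^*$, where all $v_j^*\ne0$ and the $w_j^*$ are linearly independent over $\mathbb Q$. Use BP, or FF with $b=V^*$. There are positive constants $c_1,c_2,r_0$, independent of $D$, such that for $0<r\le r_0$:

(a) If $D\ge c_1r^2$ and $\|\theta_0-\theta^*\|\le r$, then $\|\theta_k-\theta^*\|$ is nonincreasing and only finitely many updates occur, for every input sequence.

(b) If $D\le c_2r^2$, there are initial weights with $\|\theta_0-\theta^*\|=r$ and inputs for which $\|\theta_k-\theta^*\|>r_0$ at some time $k=O(r^{-2})$.

**Proof:** Write (2) as $\Delta\theta=-\eta_keG(\theta,X)$, so that $\eta_k=\eta/(1+\|G\|^2)$ at an update. Put

$$\tilde\theta=\theta-\theta^*,\qquad \varrho=\|\tilde\theta\|,\qquad Q=\tilde\theta\cdot G-e .$$

Taylor's formula gives, uniformly on $\mathcal X$,

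$$Q=\tfrac12\sum_jv_j^*\phi''(w_j^*\cdot X)(\tilde w_j\cdot X)^2+\sum_j(b_j-v_j^*)\phi_j'\,\tilde w_j\cdot X+O(\varrho^3).\tag{12}$$

Thus $|Q|\le C_1\varrho^2$ for $\varrho\le1$. Moreover

$$\Delta\varrho^2=-2\eta_ke(e+Q)+\eta_k^2e^2\|G\|^2\le-\eta_k|e|\,(|e|-2|Q|).\tag{13}$$

Take $r_0\le1$ and $c_1=3C_1$. Under the assumptions of (a), each update lowers $\varrho^2$ by at least $\eta_kD^2/3$, and $\eta_k$ is bounded below at updates. This proves (a).

For (b), put $T_j=\phi(w_j^*\cdot X)$ and $G^*(X)=G(\theta^*,X)$. For a vector $\ell\ne0$, let $\omega$ be the direction in weight space with $v_2$ component $1$, with $w_1$ component $-\ell/v_1^*$, and with all other components zero. Then

$$h:=\omega\cdot G^*=T_2-(1-T_1^2)\,\ell\cdot X .$$

Fix an interior point $X_0\ne0$ of $\mathcal X$. As $\ell$ varies subject to $h(X_0)=0$, the gradient $\nabla h(X_0)$ fills an affine hyperplane. Its dimension is at least two, so countably many lines cannot cover it. Choose $\ell\ne0$ so that $\nabla h(X_0)$ is not a real multiple of a rational combination of the $w_j^*$. Near $X_0$ the set $Z=\{h=0\}$ is then a connected analytic hypersurface. On it, the functions $w_j^*\cdot X$ are linearly independent over $\mathbb Q$ modulo constants.

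As $\varrho\to0$ with $\tilde\theta/\varrho\to\omega/\|\omega\|$, the second sum in (12) is $o(\varrho^2)$. Hence $Q/\varrho^2$ tends to a nonzero constant multiple $q(X)$ of

$$T_1(1-T_1^2)(\ell\cdot X)^2 .$$

We claim that the vectors $(q(X),G^*(X))$, $X\in Z$, span $\mathbb R\times\omega^\perp$.

We use Ax's theorem [11]. If analytic germs $f_1,\dots,f_m$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree at least $m$ plus the rank of their Jacobian. Apply it on $Z$ with $f_j=2w_j^*\cdot X$, and adjoin coordinates of $X$ to raise the rank to $n-1$. Each coordinate that raises the rank also raises the transcendence degree. So the functions $(X,T)$ on $Z$ have transcendence degree at least $n+m-1$. Their polynomial relations form a prime ideal of height at most one, which is therefore generated by the irreducible polynomial $h$.

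Now suppose that $\kappa q+\xi\cdot G^*=0$ on $Z$, with $\xi\perp\omega$. The left side is a polynomial

$$P=\kappa q+\sum_j\big[a_jT_j+(1-T_j^2)\,u_j\cdot X\big],$$

where $a_j$ is the $v_j$ component of $\xi$, and $u_j$ is $v_j^*$ times its $w_j$ component. Since $h$ divides $P$, the substitution $T_2=(1-T_1^2)\,\ell\cdot X$ makes $P$ vanish identically. The coefficient of $T_1^4$ gives $u_2=0$. The coefficient of $T_1^3$ gives $\kappa=0$. Then $P-a_2h$ does not contain $T_2$, so it is zero. Hence $\xi=a_2\omega$, and so $\xi=0$. The claim is proved.

We use the coordinates

$$\psi=(\psi_0,\psi^\perp)=\Big(-\frac1{2\varrho^2},\ \frac{\tilde\theta^\perp}{\varrho^2}\Big),$$

where $\perp$ now refers to $\omega$. Let $\varrho\to0$ with $\psi^\perp$ bounded and $\tilde\theta\cdot\omega>0$. Then $e/\varrho\to h/\|\omega\|$ uniformly, and $h$ changes sign across $Z$. So for each $X\in Z$ and each fixed $\varepsilon>0$ there are inputs tending to $X$ with $e=\pm\varepsilon\varrho^2$. If these inputs trigger updates, the equality in (13) gives

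$$\Delta\psi\to\mp\frac{\varepsilon\eta}{1+\|G^*(X)\|^2}\big(q(X),G^*(X)\big)+O(\varepsilon^2).$$

Choose finitely many points of $Z$ whose vectors span, and then fix $\varepsilon$ small. As in Step 4, we obtain constants $c$, $C$, $\Lambda$ and $r_0$ such that (6) is available in every direction whenever

$$\varrho\le r_0,\qquad \|\psi^\perp\|\le\Lambda,\qquad \tilde\theta\cdot\omega>0,\qquad \varepsilon\varrho^2\ge D .$$

Decrease $r_0$ so that $\Lambda\le1/(2r_0^2)$. Decrease it further so that the steps, which have length $O(\varrho^2)$, preserve the sign of $\tilde\theta\cdot\omega$.

Start at $\theta^*+r\omega/\|\omega\|$ and track the target

$$\{\psi^\perp=0,\ \ \psi_0\ge-1/(2r^2)+ck\}.$$

Until $\varrho$ first exceeds $r_0$, Step 2 gives

$$-\frac1{2\varrho_k^2}\ge-\frac1{2r^2}+ck-\Lambda .$$

In particular $\varrho_k^2\ge r^2/2$, so all updates are triggered if $D\le\varepsilon r^2/2$. The left side is negative, so the inequality cannot persist beyond $k=1/(cr^2)$. This proves (b) with $c_2=\varepsilon/2$. ∎

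*Remark 4:* The assumptions on $\theta^*$ hold for almost all weights. For $D=0$, part (b) says that the exact weights are not Lyapunov stable under arbitrary inputs, although every measurement is correct. For small $D>0$, the protected ball around them has radius of order $\sqrt D$.

## IV. Application Study

The network used for the PEMEX blender in [1] has eight inputs and five hidden nodes, with $\eta=1$ and $D^2=0.2$. We take $\phi'$ to be the exact derivative of $\tanh$. Theorem 1 applies on any box of flow rates and gravities where the mixing rule is continuous, and it gives

$$D_*=\tfrac{12}{7}\,Y .$$

The width used in [1] therefore guarantees bounded weights on all runs exactly when

$$Y\le\tfrac7{12}\sqrt{0.2}\approx0.26\ ^\circ\text{API}.$$

In the black-box scheme the network predicts the gravity itself. If the blend can reach $20\,^\circ$API, the dead zone must be wider than $34\,^\circ$API.

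In the second scheme the ideal mixing rule is subtracted first, so $Y$ is the largest deviation from that rule. Consider the interaction model $\alpha\sum_{i<j}x_ix_j$, with four volume fractions $x_i$ ranging over the whole simplex. Then $Y=3|\alpha|/8$ and $D_*=9|\alpha|/14$. Subtracting the ideal rule can lower the threshold considerably, but the threshold still exceeds the whole quantity to be learned.

These are worst-case statements. They do not conflict with the good fit reported in [1] for one particular record.

## V. Conclusion

For one-hidden-layer tanh networks with at least five inputs and four hidden nodes, we determined the smallest dead zone that bounds the weights on every run. It is the same for fixed feedback and for normalized backpropagation, and it is too wide to permit useful learning. Near generic exact weights, the width needed for local stability is quadratic in the initial error. A useful global guarantee therefore needs a further ingredient, such as projection of the weights or an assumption on the input sequence. The thresholds for smaller networks, for deeper networks and for periodic inputs are not determined here.
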